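# Optimal null measurements without displacement: a threshold at three parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A null measurement tests an unknown pure state against a preliminary estimate of it. Girotti, Godley and Guţă showed that in one-parameter models the naive implementation of this idea misses the standard error scaling, and they restored optimality by displacing the reference state. We ask whether the displacement is still necessary when there are $m$ parameters.

We first prove that for $m\le2$ it is necessary in every model, even if the rest of the measurement is chosen adaptively. We then show that for $m\ge3$ the naive strategy can be optimal, provided that the preliminary estimate is *not too good*. For curved models, with $\tilde n$ preliminary and $n$ further copies, it can attain the Holevo bound if and only if the quantum Cramér-Rao bound is achievable and $\tilde n=o(n^{1/2-1/m})$. If the copies are measured in pairs, this criterion holds for all models. We also find the exact leading term of the risk on both sides of the threshold. For incompatible parameters, we identify a constrained Holevo bound as the precision limit of null measurements.

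## I. Introduction and main results

The precision of quantum state estimation is limited by the quantum Cramér-Rao bound (QCRB) and, for several parameters, by the Holevo bound [2–4]. Measurements that saturate these bounds usually depend on the unknown state. They are therefore implemented in two stages, with a small sub-sample supplying the value at which the measurement is tuned [5].

For a pure state model $|\psi_\theta\rangle$, a simple second stage is a *null measurement*, whose basis contains the estimated state $|\psi_{\tilde\theta}\rangle$. The conditions under which its Fisher information approaches the quantum Fisher information are known [7–9]. However, Girotti, Godley and Guţă [1] found that this criterion is misleading, because the measurement confuses $\tilde\theta+h$ with $\tilde\theta-h$. They proved that the average mean square error decays more slowly than $1/n$ for a qubit rotation model. Their Appendix E extends this to all one-parameter models when the sub-sample has size $n^{1-\epsilon}$ with $\epsilon<1/3$. Their remedy is to displace the reference parameter out of the confidence region. This attains the Holevo bound in general, and has since been applied to quantum Markov chains [10].

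Here we determine what can be achieved when the reference is *not* displaced. The answer changes qualitatively between two and three parameters.

#### The cost of the sign ambiguity

The mechanism can be seen from a rough calculation. Put $h=\theta-\tilde\theta$. The amplitudes of the non-null outcomes are odd in $h$ to first order, but the curvature of the model adds an even term of size $|h|^2$. With $n$ copies, this term reveals the sign of $h$ once $|h|\gg n^{-1/4}$.

The ambiguity therefore survives only in a ball of radius $n^{-1/4}$. A preliminary estimator based on $\tilde n\ll\sqrt n$ copies lands in this ball with probability of order $(\tilde n^{1/2}n^{-1/4})^m$, and the square error is then of order $n^{-1/2}$. For $\tilde n\gg\sqrt n$ the sign is typically unresolved. This suggests an excess risk of order

$$
\kappa_n:=\min\left\{\frac1{\tilde n},\ \frac{\tilde n^{m/2}}{n^{(m+2)/4}}\right\}.\tag{1}
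$$

It is negligible compared with $1/n$ exactly when

$$
\tilde n=o\big(n^{1/2-1/m}\big).\tag{2}
$$

Since $\tilde n\to\infty$, condition (2) forces $m\ge3$.

#### Failure and optimality of the naive strategy

Theorem 1 shows that no null strategy avoids the cost (1). Theorem 2 shows that this order is exact, and gives the leading constants for all $\log n\ll\tilde n\ll n$. Together they yield a necessary and sufficient condition for optimality (Corollary 1). For example, three phases probed by two photons can be estimated at the QCRB in a basis containing the preliminary estimate if $\tilde n=n^{1/7}$. If the estimate is improved by taking $\tilde n=n^{1/5}$, no such basis even reaches the $1/n$ scaling.

When the QCRB is not achievable, there is a second obstruction. A null measurement always extracts the full quantum Fisher information in the direction of $h$, so it cannot strike the best compromise between incompatible parameters. This leads to a *null Holevo bound*, which Theorem 3 shows to be attainable.

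#### Relation to earlier work

Matsumoto [6] proved that for pure states the Holevo bound is attained locally by a single-copy measurement, and Li and Liu [11] showed that a random choice between two bases suffices. Like [7–9], these results concern the Fisher information at a given state. To our knowledge, the risk of a multiparameter null measurement at an *estimated* state has not been determined before.

Several classical ideas enter the analysis. Signs that are identified only by higher order terms occur in models with singular information [12], and errors caused by near-ambiguities are familiar from the Ziv-Zakai bound [13]. Reference [14] derives orders of Bayes risks from the degeneration of the Fisher information. In our setting that information can be almost maximal at almost every point while the risk is large. We also borrow dimension counting from phase retrieval [15], minimum Hellinger distance estimation [16], and the van Trees approach to lower bounds [17, 18].

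Section II fixes the setting, and Section III contains the lower bound. Section IV computes the risk of the naive strategy, and Section V treats optimality. The longer proofs are in the appendices.

## II. Null strategies for multiparameter pure state models

Let $\Theta\subset\mathbb R^m$ be compact and convex with nonempty interior. Let $\psi_\theta\in\mathbb C^d$ be a smooth, identifiable pure state model defined on a neighbourhood of $\Theta$, and put $P_\theta=|\psi_\theta\rangle\langle\psi_\theta|$. Around a point $\tau$ we choose phases so that $\langle\psi_\tau|\psi_{\tau+h}\rangle>0$, and expand

$$
(1-P_\tau)\psi_{\tau+h}=Dh+\tfrac12B(h)+O(|h|^3).\tag{3}
$$

Here $D$ is linear, $B$ is quadratic, and both depend on $\tau$. Write $4D^*D=F+i\Omega$ with $F,\Omega$ real. The quantum Fisher information $F$ is assumed positive definite. The model is *compatible* if $\Omega=0$ on $\Theta$, which is the condition for the QCRB to be achievable [6].

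As in Theorem 1 of [1], we use the average risk

$$
R_n=\int\pi(\theta)\,\mathbb E_\theta|\hat\theta_n-\theta|_W^2\,d\theta,\qquad |x|_W^2=x^TWx,
$$

where $W>0$ is a weight matrix. The prior density $\pi$ is continuous on $\mathbb R^m$ and positive precisely on the interior of $\Theta$.

*Preliminary stage.* An estimator $\tilde\theta_n\in\Theta$ is computed from $\tilde n$ copies, where $\tilde n\to\infty$ and $\tilde n=o(n)$. Let $q_n$ be the posterior density of $z=\sqrt{\tilde n}(\theta-\tilde\theta_n)$ given all the preliminary data, and set

$$
\|q\|_*=\sup_z(1+|z|)^{m+3}|q(z)|.
$$

**Regular estimator hypothesis:** throughout the paper we assume the following.

1. $\mathbb E\|q_n-\varphi_{\tilde\theta_n}\|_*\to0$, where $\varphi_\tau$ is a centred normal density whose covariance $V_\tau>0$ is continuous in $\tau$.
2. $\mathbb P(|\theta-\tilde\theta_n|>r)=o(1/n)$ for every $r>0$.

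This strengthens the "reasonable estimator" condition of [1]. Like that condition, it excludes estimators with a built-in displacement.

**Lemma 1.** *Consider a finite-outcome measurement whose probabilities are strictly positive, identify $\theta$, and have nonsingular Fisher matrix on a compact neighbourhood $\Theta'$ of $\Theta$. Let $\tilde\theta_n$ be the point of $\Theta$ nearest to the maximum likelihood estimator over $\Theta'$. If $\tilde n/\log n\to\infty$, then $\tilde\theta_n$ is regular.*

This version of the Bernstein-von Mises theorem [19] is proved in Appendix A. It applies to any informationally complete measurement with positive definite elements.

*Second stage.* A *null measurement at $\tau$* is a finite POVM with one element equal to $P_\tau$. This includes bases containing $\psi_\tau$, with or without an ancilla in a fixed pure state.

A *null strategy* applies a null measurement at $\tilde\theta_n$ to each of $n$ further copies. The measurements may depend on $n$ and on all earlier outcomes, and the final estimator may use all the data. The strategy is *naive* if the same measurement is used on all $n$ copies.

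For functions of $\tau$ and $z$ we abbreviate

$$
\mathrm{Av}[g]=\iint\pi(\tau)\varphi_\tau(z)\,g_\tau(z)\,dz\,d\tau .
$$

*Fisher matrices.* Define

$$
\mathcal I_\tau=\{4\,\mathrm{Re}(A)^T\mathrm{Re}(A):\ A^*A=D^*D\},\tag{4}
$$

where $A$ is a complex matrix with $m$ columns and any number of rows. Stacking matrices shows that $\mathcal I_\tau$ is convex and contains $F/2$. Only the real Gram matrix of $(\mathrm{Re}A,\mathrm{Im}A)$ matters, so $2m$ rows suffice. Hence $\mathcal I_\tau$ is compact and $\tau\mapsto\mathcal I_\tau$ has closed graph. The element $I$ associated with $A$ satisfies

$$
F-I=4\,\mathrm{Im}(A)^T\mathrm{Im}(A)\ge0.\tag{5}
$$

Every classical Fisher matrix at $\tau$ is dominated by an element of $\mathcal I_\tau$. To see this, refine the POVM into elements $|v_j\rangle\langle v_j|$ with $\langle v_j|\psi_\tau\rangle\ge0$, and let $A$ have rows $\langle v_j|D$.

Conversely, after adding zero rows, any $A$ in (4) equals $UD$ for an isometry $U:\psi_\tau^\perp\to\mathbb C^N$. A real basis of $\mathbb C\psi_\tau\oplus\mathbb C^N$ whose vectors all overlap $\psi_\tau$ then has Fisher matrix $I$.

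By Matsumoto's theorem [6], the Holevo bound of a pure state model is the infimum of $\mathrm{Tr}(WI^{-1})$ over single-copy Fisher matrices. It is therefore

$$
\mathcal H_\tau=\min_{I\in\mathcal I_\tau}\mathrm{Tr}(WI^{-1}),
$$

with the trace set to $+\infty$ for singular $I$. A strategy *attains the Holevo bound* if $nR_n\to\mathrm{Av}[\mathcal H]$. For compatible models, $\mathcal H=\mathrm{Tr}(WF^{-1})$.

## III. Why null strategies fail with fewer than three parameters

For $x\neq0$ we define the *null Holevo bound*

$$
\mathcal H^0_\tau(x)=\min\{\mathrm{Tr}(WI^{-1}):\ I\in\mathcal I_\tau,\ Ix=Fx\}.\tag{6}
$$

It depends only on the direction of $x$. By the closed graph property it is lower semicontinuous in $(\tau,x)$.

**Theorem 1.** *There is a constant $c>0$, depending only on the model, $\pi$, $W$ and $V$, such that every null strategy satisfies*

$$
\liminf_{n\to\infty}\ n\,(R_n-c\,\kappa_n)\ \ge\ \mathrm{Av}[\mathcal H^0].
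$$

*Moreover, $\mathrm{Av}[\mathcal H^0]\ge\mathrm{Av}[\mathcal H]$, with equality if and only if the model is compatible.*

The proof is given in Appendix C.

For $m=1$ and $m=2$ the theorem gives $nR_n\to\infty$ for every model and every size of the preliminary sample. For $m=1$ the risk even decays more slowly than $n^{-3/4}$.

To illustrate the second obstruction, take $m=2$, $W=F=\mathbf 1$ and $\Omega_{12}=\omega$. By a rotation we may assume $x=(1,0)$. The constraint in (6) makes the first column of $2A$ a real unit vector. The imaginary part of the second column then has norm at least $|\omega|$, and this value is attainable. Hence

$$
\mathcal H^0=1+\frac1{1-\omega^2}.
$$

This diverges as $|\omega|\to1$, whereas the Holevo bound is at most $4$.

## IV. The exact risk of the naive strategy

### A. Resolving measurements

A null measurement at $\tau$ with $N$ further rank-one elements is described by an isometry $U:\psi_\tau^\perp\to\mathbb C^N$. It is a basis measurement when $N=d-1$. The non-null outcomes have amplitudes

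$$
a(h)=Ah+\tfrac12G(h)+O(|h|^3),\qquad A=UD,\quad G=UB.
$$

We call the measurement *resolving* if no row of $A$ vanishes and

$$
\mathrm{Re}\big[\,\overline{Ax}\odot(Av+tG(x))\big]\ne0\tag{7}
$$

for all nonzero $x\in\mathbb R^m$ and all nonzero $(v,t)\in\mathbb R^m\times\mathbb R$. Here $\odot$ is the entrywise product. The case $t=0$ says that the leading order probabilities determine $h$ up to sign. The case $t\neq0$ says that a change of sign cannot be compensated by a small shift of the parameter.

A *resolving design* is a partition of $\Theta$ into finitely many Borel sets with boundaries of measure zero, together with a continuous family of resolving measurements on the closure of each set. Such designs are constructed in Section V.

Call $x$ *generic* if all entries of $Ax$ are nonzero, which holds for almost every $x$. For generic $x$, let $S_x$ be the diagonal unitary that makes all entries of $Ax$ positive, and put

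$$
J_x=\mathrm{Re}(S_xA),\qquad b(x)=\mathrm{Re}(S_xG(x)),\qquad I_\tau(x)=4J_x^TJ_x .
$$

Let $\beta_\tau(x)$ be the component of $b(x)$ orthogonal to the range of $J_x$. The matrix $I_\tau(x)$ is the limit of the Fisher matrix as $\theta$ approaches $\tau$ along $x$, while $\beta_\tau(x)$ carries the information about the sign. If $A$ is real, then $I_\tau(x)=F$, in agreement with [8].

### B. The estimator and its risk

Let $Y_j$ be the square root of the empirical frequency of outcome $j\in\{1,\dots,N\}$, and define

$$
f(g)=(|a_j(g)|)_{j=1}^N,\qquad\Delta(g)=n\,|Y-f(g)|^2 .
$$

Fix a sufficiently small $r_0>0$. Let $\hat h_1$ minimise $\Delta$ over the ball $|g|\le r_0$, and let $\hat h_2$ minimise it over the half of that ball where $g\cdot\hat h_1\le0$. The estimator is

$$
\hat\theta_n=\tilde\theta_n+\hat h,\qquad\hat h=\hat h_1\tanh\big(\Delta(\hat h_2)-\Delta(\hat h_1)\big).\tag{8}
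$$

It shrinks towards the preliminary value when the two signs fit the data about equally well.

Its risk involves the minimum mean square error for a uniformly random sign observed in Gaussian noise at signal-to-noise ratio $s$ [20]. With $Z$ standard normal, this is

$$
\mu(s)=\mathbb E\big[(1-\tanh(s+\sqrt sZ))^2\big]=\mathbb E\big[1-\tanh(s+\sqrt sZ)\big].
$$

It satisfies $\mu(0)=1$ and the Bhattacharyya bound $\mu(s)\le e^{-s/2}$.

**Theorem 2.** *For the naive strategy with a resolving design, the estimator (8) has risk*

$$
R_n=(1+o(1))\left\{\frac1n\mathrm{Av}\big[\mathrm{Tr}(WI_\tau(z)^{-1})\big]+\mathcal E_n\right\},\tag{9}
$$

*where*

$$
\mathcal E_n=\frac1{\tilde n}\mathrm{Av}\Big[|z|_W^2\ \mu\Big(\frac n{\tilde n^2}|\beta_\tau(z)|^2\Big)\Big]\asymp\kappa_n .
$$

*Every other estimator based on the same data has risk at least $(1-o(1))$ times (9).*

The proof is given in Appendix D. For $\tilde n\ll\sqrt n$, dominated convergence gives $\mathcal E_n\sim K\,\tilde n^{m/2}n^{-(m+2)/4}$, where

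$$
K=\int\pi(\tau)\varphi_\tau(0)\int_{\mathbb R^m}|x|_W^2\,\mu(|\beta_\tau(x)|^2)\,dx\,d\tau\in(0,\infty).
$$

For real $A$ and $m\ge3$ we obtain the following regimes.

| Preliminary sample | Leading term of $R_n$ |
|---|---|
| $\tilde n\ll n^{1/2-1/m}$ | $\mathrm{Av}[\mathrm{Tr}(WF^{-1})]/n$ |
| $\tilde n\sim t\,n^{1/2-1/m}$ | $\big(\mathrm{Av}[\mathrm{Tr}(WF^{-1})]+Kt^{m/2}\big)/n$ |
| $n^{1/2-1/m}\ll\tilde n\ll n^{1/2}$ | $K\,\tilde n^{m/2}n^{-(m+2)/4}$ |
| $n^{1/2}\ll\tilde n\ll n$ | $\mathrm{Av}[\mathrm{Tr}(WV)]/\tilde n$ |

In the third regime, a better preliminary estimate makes the final one worse. In the fourth, the second stage gives no leading order improvement on the first.

## V. Achieving the optimal bounds without displacement

### A. The quantum Cramér-Rao bound

We call the model *curved* if, for every $\theta\in\Theta$ and every nonzero $x\in\mathbb R^m$, the vectors

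$$
\psi_\theta,\quad\partial_1\psi_\theta,\ \dots,\ \partial_m\psi_\theta,\quad\sum_{i,j}x_ix_j\,\partial_i\partial_j\psi_\theta
$$

are linearly independent over $\mathbb C$. Equivalently, $D$ is injective on $\mathbb C^m$ and $B(x)\notin D\mathbb C^m$.

**Proposition 1.**

*(a) Every curved model has a resolving design.*

*(b) If the model is also compatible and $d\ge2m+1$, the design can be chosen to consist of orthonormal bases of $\mathbb C^d$ with $A$ real.*

*(c) If $F+i\Omega>0$, in particular if the model is compatible, then $\psi_\theta^{\otimes L}$ is curved for every $L\ge2$.*

The proof is given in Appendix E. We can now answer the question posed in the introduction.

**Corollary 1.** *For a curved model, a null strategy attaining the Holevo bound exists if and only if the model is compatible, $m\ge3$, and $\tilde n=o(n^{1/2-1/m})$. In that case a naive basis measurement suffices, with one ancillary qubit if $d\le2m$.*

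*If the null measurements act on blocks of a fixed number $L\ge2$ of copies, the same criterion holds for every model, and no ancilla is needed.*

*Proof.* Necessity follows from Theorem 1. Sufficiency follows from Theorem 2 and Proposition 1(b), since $2d\ge2m+1$.

For blocks, apply these results to $\lfloor n/L\rfloor$ copies of $\psi_\theta^{\otimes L}$, whose matrix $D^*D$ is $L$ times the original one. If the model is compatible, the block model is curved by Proposition 1(c), and $d^L\ge(m+1)^2\ge2m+1$. ∎

As an example, consider $L\ge2$ photons in an interferometer with $m+1$ arms:

$$
|\psi_\theta\rangle=\sum_{k\in\mathbb N^m,\ k_1+\dots+k_m\le L}c_k\,e^{-i\theta\cdot k}|k\rangle .
$$

Assume that all $c_k\ne0$ and that $\Theta$ lies inside one period. The generators commute, so the model is compatible. It is curved, because a polynomial of degree two that vanishes at all the indices $k$ is zero. Finally, $d=\binom{L+m}m\ge2m+1$. For $m\ge3$, under condition (2), the naive strategy therefore attains the QCRB on single copies without an ancilla.

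### B. The null Holevo bound

For incompatible models, the best null measurement depends on the direction of $\theta-\tilde\theta_n$. This direction can be learnt without moving the null vector.

**Theorem 3.** *Suppose that the model is curved and (2) holds. Then there is a null strategy, which changes its measurement only once, such that*

$$
\lim_{n\to\infty}nR_n=\mathrm{Av}[\mathcal H^0]<\infty .
$$

The proof is given in Appendix F. In view of Theorem 1, this is the optimal constant among all null strategies.

## VI. Conclusions and outlook

Leaving out the displacement has two separate costs. The sign ambiguity adds a risk of order $\kappa_n$, which can be made negligible precisely when there are at least three parameters. Incompatibility raises the Holevo bound to (6). For curved models these two effects determine when null strategies are optimal, and what they achieve under condition (2) when they are not.

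Our results concern the average risk and are asymptotic. Condition (2) is restrictive for small $m$, so the displacement remains the more robust option when it is available.

For models that are not curved, Theorem 1 still applies, but we have not determined the optimal single-copy risk. Another open problem is whether a similar threshold governs multiparameter estimation of Markov dynamics with the coherent absorbers of [10].

## Appendix A: Proof of Lemma 1 on the existence of regular estimators

In all appendices, $c$ and $C$ denote positive constants that may change from line to line.

Let $\hat p$ be the empirical distribution, which is a sufficient statistic, and let $\ell(\theta)=\sum_j\hat p(j)\log p_\theta(j)$. Denote the maximiser of $\ell$ over $\Theta'$ by $\tau'$, and its projection onto $\Theta$ by $\tau$. For $\theta\in\Theta$, Pinsker's inequality and the maximising property give

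$$
|\hat p-p_{\tau'}|\le C|\hat p-p_\theta|.
$$

By convexity, $|\theta-\tau|\le|\theta-\tau'|$. Condition 2 now follows from identifiability and Hoeffding's inequality.

Call $\hat p$ *good* if it is within $\tilde n^{-1/4}$ of $p_\theta$ for some $\theta\in\Theta$. For good $\hat p$, the point $\tau'$ is within $o(1)$ of $\Theta$, so it is a critical point of $\ell$. Uniformly over good $\hat p$,

$$
\ell(\tau'+h)-\ell(\tau')=-\tfrac12h^TV_{\tau'}^{-1}h+O\big((\tilde n^{-1/4}+|h|)|h|^2\big),\tag{A1}
$$

where $V^{-1}$ is the Fisher matrix of the measurement. By (A1) for small $h$, and by identifiability for the remaining $h$, the left side is at most $-c|h|^2$ throughout $\Theta'$.

For $\theta=\tau+z/\sqrt{\tilde n}$ put

$$
k(z)=\pi(\theta)e^{\tilde n(\ell(\theta)-\ell(\tau'))},\qquad \mathcal Z=\int k(z)\,dz,
$$

so that $q_n=k/\mathcal Z$ and $k(z)\le\pi(\theta)e^{-c|z|^2}$. Either $\tau=\tau'$ or $\pi(\tau)=0$. In both cases, (A1) and the uniform continuity of $\pi$ give

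$$
\|k-\pi(\tau)\varphi_\tau/\varphi_\tau(0)\|_*\to0 .
$$

Consequently $\|k-\mathcal Z\varphi_\tau\|_*\to0$, uniformly over good $\hat p$.

The marginal probability of $\hat p$ is $\nu(\hat p)\mathcal Z$, where $\nu(\hat p)=\tilde n^{-m/2}\mathbb P_{\tau'}(\hat p)$. For good $\hat p$, (A1) gives $\nu(\hat p)\le C\int_{\Theta'}\mathbb P_\theta(\hat p)\,d\theta$, so these weights have a bounded sum. The good distributions therefore contribute

$$
\sum_{\hat p\ \mathrm{good}}\nu(\hat p)\|k-\mathcal Z\varphi_\tau\|_*=o(1)
$$

to the expectation in Condition 1.

For any other $\hat p$, Bayes' formula and Hoeffding's inequality give

$$
\mathbb P(\hat p)\,\|q_n-\varphi_\tau\|_*\le C\tilde n^{3/2}\sup_{\theta\in\Theta}\mathbb P_\theta(\hat p)\le C\tilde n^{3/2}e^{-c\sqrt{\tilde n}} .
$$

The number of empirical distributions is polynomial in $\tilde n$, which proves Condition 1. ∎

## Appendix B: Conditioning on the preliminary stage

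Set

$$
\sigma_n=\min\{\tilde n^{-1/2},n^{-1/4}\},\qquad\alpha_n=\sqrt{\tilde n}\,\sigma_n,\qquad\gamma_n=n\sigma_n^4 .
$$

Then $\max\{\alpha_n,\gamma_n\}=1$, $\kappa_n=\alpha_n^m\sigma_n^2$, and $n\sigma_n^2\to\infty$.

Realise the preliminary stages on one probability space, with a common draw from the prior. Every subsequence has a further subsequence along which:

- $\alpha_n\to\alpha$, $\gamma_n\to\gamma$ and $n\kappa_n\to\Lambda\in[0,\infty]$;
- almost surely, $\tau_n:=\tilde\theta_n$ converges to a point $\tau$ distributed according to $\pi$, and $\|q_n-\varphi_\tau\|_*\to0$.

It suffices to prove the theorems along such subsequences. Almost surely, $\tau$ is interior to $\Theta$, and also to one piece of the design when a design is used.

Given the preliminary data, let $r_n(h)$ be the risk at $\theta=\tau_n+h$. Then $R_n=\mathbb E\,\bar r_n$, where

$$
\bar r_n=\int q_n(z)\,r_n(z/\sqrt{\tilde n})\,dz=\kappa_n\int q_n(\alpha_nu)\,\sigma_n^{-2}r_n(\sigma_nu)\,du.\tag{B1}
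$$

The same substitution applies with $|h|^2e^{-cn|h|^4}$ in place of $r_n(h)$, and any function $q$ in place of $q_n$. Since $\alpha_n=1$ or $\gamma_n=1$, the resulting integrand obeys

$$
|q(\alpha_nu)|\,|u|^2e^{-c\gamma_n|u|^4}\le C\|q\|_*(1+|u|)^{-m-1}.\tag{B2}
$$

Both lower bounds rely on the next lemma. Fix a smooth probability density supported in the unit ball and having finite Fisher information. Let $\chi_n$ be its rescaling to radius $(\tilde n/n)^{1/4}$. Write $nI_n(h)$ for the Fisher matrix of the second-stage record, and put

$$
\bar I_n(y)=\int\chi_n(z-y)\,I_n(z/\sqrt{\tilde n})\,dz .
$$

**Lemma 2.** *Let $g$ and $k$ be nonnegative measurable functions, with $k$ bounded. Suppose that almost surely:*

*(i) $\liminf_n\mathrm{Tr}(W\bar I_n(y)^{-1})\ge g_\tau(y)$ for almost every $y$;*

*(ii) $\displaystyle\sup_M\,\liminf_n\int_{|u|\le M}q_n(\alpha_nu)\,\sigma_n^{-2}r_n(\sigma_nu)\,du\ge k_\tau$.*

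*Then $\liminf R_n/\kappa_n\ge\mathrm{Av}[k]$. If $\Lambda<\infty$, then also $\liminf nR_n\ge\mathrm{Av}[g]+\Lambda\,\mathrm{Av}[k]$.*

*Proof.* The first claim follows from (B1) and Fatou's lemma.

For the second, we use the van Trees inequality [17]. For a smooth, compactly supported prior, it bounds the average error matrix from below by the inverse of the sum of two matrices: the averaged Fisher matrix of the data and the Fisher matrix of the prior.

Apply it with $z$ distributed as $\chi_n(\cdot-y)$. In the variable $h$, this prior has Fisher information $O(\sqrt{n\tilde n})=o(n)$. Hence

$$
n\int\chi_n(z-y)\,r_n(z/\sqrt{\tilde n})\,dz\ge\mathrm{Tr}\big(W(\bar I_n(y)+o(1))^{-1}\big).
$$

The matrices $\bar I_n(y)$ are bounded, so the lower limit of the right side is at least $g_\tau(y)$.

Let $\mathcal A$ be a compact annulus not containing the origin. Then $(\varphi_\tau1_{\mathcal A})*\chi_n\le(1+o(1))q_n$ uniformly. Integrating the last display against $\varphi_\tau1_{\mathcal A}$ shows that a small neighbourhood of $\mathcal A$ contributes at least $\int_{\mathcal A}\varphi_\tau g_\tau$ to $\liminf n\bar r_n$.

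If $\Lambda<\infty$, then $\alpha_n\to0$. This neighbourhood is therefore eventually disjoint from the region $|z|\le M\alpha_n$ appearing in (ii), and the two contributions add. Let $\mathcal A$ and $M$ grow, and apply Fatou's lemma to the preliminary data. ∎

## Appendix C: Proof of Theorem 1 on the limits of null strategies

*The sign ambiguity.* The unitary $\Pi=2P_{\tau_n}-1$ commutes with every element of a null measurement at $\tau_n$. Thus $\psi$ and $\Pi\psi$ give the same distribution of the whole record, also for adaptive strategies. By (3),

$$
\|\Pi\psi_{\tau_n+h}-\psi_{\tau_n-h}\|\le C|h|^2 .
$$

For $|h|\le\sigma_n$, the $n$-th tensor powers of these two vectors have squared overlap at least $(1-C/n)^n\ge c$. The total variation distance between the records at $h$ and $-h$ is therefore at most $\sqrt{1-c}$.

Any estimate $\hat h$ satisfies $|\hat h-h|_W^2+|\hat h+h|_W^2\ge2|h|_W^2$. It follows that

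$$
r_n(h)+r_n(-h)\ge c|h|^2\qquad(|h|\le\sigma_n).
$$

The densities $\varphi_\tau$ are uniformly bounded below on the unit ball. So (ii) of Lemma 2 holds with a constant $k_\tau=k_0>0$.

*The radial information.* Merge all the non-null outcomes. Their total probability $p(h)$ satisfies

$$
p(h)=\tfrac14h^TFh+O(|h|^3),\qquad h\cdot\nabla p(h)=\tfrac12h^TFh+O(|h|^3),
$$

with $F$ evaluated at $\tau_n$. The Fisher matrix $I'$ at $\tau_n+h$ of any null measurement at $\tau_n$ therefore obeys

$$
h^TI'h\ge\frac{(h\cdot\nabla p)^2}{p(1-p)}\ge h^TFh-C|h|^3.\tag{C1}
$$

Also, $I'\le I$ for some $I\in\mathcal I_{\tau_n+h}$.

Fix $y\ne0$, and let $h=z/\sqrt{\tilde n}$ with $z$ in the support of $\chi_n(\cdot-y)$. Every limit point of such pairs $(I',I)$ has $I\in\mathcal I_\tau$, and $y^TIy\ge y^TFy$ by (C1). By (5), this implies $Iy=Fy$. The matrices $I'$ thus approach, uniformly, the compact convex set

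$$
\mathcal K=\{I':\ 0\le I'\le I\text{ for some }I\in\mathcal I_\tau\text{ with }Iy=Fy\}.
$$

By the chain rule for Fisher information, $\bar I_n(y)$ is an average of such matrices, so its limit points lie in $\mathcal K$. This proves (i) of Lemma 2 with $g=\mathcal H^0$.

Take $c=k_0/2$. If $\Lambda<\infty$, the second conclusion of Lemma 2 gives the stated bound. If $\Lambda=\infty$, the first gives $n(R_n-c\kappa_n)\to\infty$.

*Comparison with the Holevo bound.* Clearly $\mathcal H^0\ge\mathcal H$, and $\mathcal H$ is bounded. By (5), $F\in\mathcal I_\tau$ exactly when $A$ can be chosen real, that is, when $\Omega=0$ at $\tau$. In that case $\mathcal H^0_\tau=\mathcal H_\tau$.

Otherwise, strict convexity of $I\mapsto\mathrm{Tr}(WI^{-1})$ gives a unique minimiser $I^\star\in\mathcal I_\tau$, and $I^\star\ne F$. Then $\mathcal H^0_\tau(x)>\mathcal H_\tau$ for all $x$ outside the proper subspace $\ker(F-I^\star)$. In an incompatible model this happens on a set of $\tau$ of positive prior measure. ∎

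## Appendix D: Proof of Theorem 2 on the risk of the naive strategy

### 1. Geometry of the outcome distributions

By compactness and homogeneity, (7) gives, uniformly over the design,

$$
\big|\mathrm{Re}[\,\overline{Ax}\odot(Av+tG(x))]\big|\ge c|x|\,(|v|+|t||x|^2).\tag{D1}
$$

For generic $x$ this implies $|J_xv+tb(x)|\ge c(|v|+|t||x|^2)$. In particular,

$$
I_\tau(x)\ge c\mathbf 1,\qquad c|x|^2\le|\beta_\tau(x)|\le C|x|^2.
$$

By the substitution in (B1) and the domination (B2),

$$
\frac{\mathcal E_n}{\kappa_n}\to\mathrm{Av}[k]\in(0,\infty),\qquad k_\tau=\int\varphi_\tau(\alpha u)\,|u|_W^2\,\mu(\gamma|\beta_\tau(u)|^2)\,du.\tag{D2}
$$

Hence $\mathcal E_n\asymp\kappa_n$.

**Lemma 3.** *If $r_0$ is small enough, then for all $|g|,|h|\le r_0$,*

$$
|f(g)-f(h)|\ge c\min\{|g-h|,\ |g+h|+|h|^2\}.
$$

*Proof.* Put $x=h-g$, $v=h+g$ and $\rho=\max\{|g|,|h|\}$, and assume $\rho>0$. We have $G(h)+G(g)=\frac12(G(x)+G(v))$ and $\rho^2\le|x|^2+|v|^2$. Therefore

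$$
\begin{aligned}
a(h)-a(g)&=Ax+O(\rho|x|),\\
a(h)+a(g)&=Av+\tfrac14G(x)+O\big(\rho(|v|+|x|^2)\big).
\end{aligned}
$$

The vector with entries $f_j(h)^2-f_j(g)^2$ equals

$$
\mathrm{Re}\big[\overline{(a(h)-a(g))}\odot(a(h)+a(g))\big].
$$

By (D1), its norm is at least $(c-C\rho)|x|(|v|+|x|^2)$. Its norm is also at most $C\rho|f(h)-f(g)|$. For small $r_0$ we obtain

$$
|f(h)-f(g)|\ge c\,|x|(|v|+|x|^2)/\rho .
$$

Either $|v|\ge\rho$, which gives the bound $c|x|$, or $|x|\ge\rho$, which gives $c(|v|+|h|^2)$. ∎

We also need local expansions. Fix $x$ that is generic at $\tau$, and write $J=J_x$, $b=b(x)$, $\beta=\beta_\tau(x)$ and $J^+=(J^TJ)^{-1}J^T$. Let $h=\varepsilon_nx$ with $\varepsilon_n\downarrow0$.

The gradient of $f_j$ is $\mathrm{Re}(\bar a_j\nabla a_j)/|a_j|$. So the Jacobian of $f$ tends to $\pm J$ within distance $o(\varepsilon_n)$ of $\pm h$. Expanding the moduli gives $f(h)-f(-h)=\varepsilon_n^2b+o(\varepsilon_n^2)$. Hence, for $v=o(\varepsilon_n)$,

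$$
\begin{aligned}
f(h+v)&=f(h)+Jv+o(|v|),\\
f(-h+v)&=f(h)-\varepsilon_n^2b-Jv+o(|v|+\varepsilon_n^2).
\end{aligned}\tag{D3}
$$

### 2. A uniform error bound

Let the true deviation be $h$, with $|h|\le r_0$, and put $\xi=\sqrt n\,(Y-f(h))$. The binary relative entropy of $q$ and $p$ is at least $(\sqrt q-\sqrt p)^2$, so Chernoff's bound gives

$$
\mathbb P(|\xi_j|\ge t)\le2e^{-t^2}.
$$

The definition of $\hat h_1$ gives $|f(\hat h_1)-f(h)|\le2|\xi|/\sqrt n$. By Lemma 3, $\hat h_1$ is within $C|\xi|/\sqrt n$ of $h$ or of $-h$.

Consider the event $\mathcal G=\{|\xi|<c_0\sqrt n|h|^2\}$, with $c_0$ small. Its complement has probability at most $Ce^{-cn|h|^4}$. On $\mathcal G$, Lemma 3 forces

$$
|\hat h_1-h|\le C|\xi|/\sqrt n\le|h|/4 .
$$

The half-space constraint gives $|\hat h_2-\hat h_1|\ge|\hat h_1|$, so $|\hat h_2-h|\ge|h|/2$. Lemma 3 then gives $|f(\hat h_2)-f(h)|\ge c|h|^2$. Since $\Delta(\hat h_1)\le|\xi|^2$, for small $c_0$ we get $\Delta(\hat h_2)-\Delta(\hat h_1)\ge cn|h|^4$.

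Consequently there is $c_1>0$ such that

$$
|\hat h-\hat h_1|^2\le C|h|^2e^{-2c_1n|h|^4}\quad\text{on }\mathcal G.\tag{D4}
$$

Outside $\mathcal G$, both $\hat h$ and $\hat h_1$ have error at most $2|h|+C|\xi|/\sqrt n$. After decreasing $c_1$, we obtain

$$
\big(\mathbb E|\hat h-h|^4\big)^{1/2}+\big(\mathbb E|\hat h_1-h|^4\big)^{1/2}\le Ce_n(h),\qquad e_n(h):=\frac1n+|h|^2e^{-c_1n|h|^4}.\tag{D5}
$$

We also take $c_1$ small enough that $\mu(n|\beta_\tau(h)|^2)\le e^{-2c_1n|h|^4}$.

### 3. The risk of the estimator

For generic $h$ define

$$
T_n(h)=\frac1n\mathrm{Tr}(WI_\tau(h)^{-1})+|h|_W^2\,\mu(n|\beta_\tau(h)|^2).
$$

Let $h=\varepsilon_nx$, with $x$ generic, $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$. We claim that

$$
r_n(h)=T_n(h)+o(e_n(h)).\tag{D6}
$$

All non-null probabilities tend to zero and all expected counts diverge. The multinomial central limit theorem and the delta method therefore give $\xi\Rightarrow\mathcal N(0,\frac14\mathbf 1)$. By passing to subsequences, we may assume that $n\varepsilon_n^4\to\lambda\in[0,\infty]$.

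*Case $\lambda=\infty$.* Here $\mathbb P(\mathcal G)\to1$. By (D5) and the Cauchy-Schwarz inequality, the complement of $\mathcal G$ contributes $o(e_n)$ to the risk.

On $\mathcal G$, the vector $\sqrt n(\hat h_1-h)$ is bounded by $C|\xi|$. By (D3) it equals the least squares solution $J^+\xi$ up to $o_P(1)$, and this solution has limiting covariance $(4J^TJ)^{-1}$. By (D4), replacing $\hat h_1$ with $\hat h$ changes the risk by $o(e_n)$. The second term of $T_n$ is also $o(e_n)$, so (D6) holds.

*Case $\lambda<\infty$.* Now $e_n(h)\asymp\varepsilon_n^2\gg1/n$, and $\Delta(\pm h)=O_P(1)$. The point $\hat h_1$ is within $O_P(n^{-1/2})$ of one of $\pm h$. With probability tending to one, the ball of radius $|h|/2$ around the other point is feasible for $\hat h_2$. Thus $\Delta(\hat h_2)=O_P(1)$. Lemma 3 and the half-space constraint then place $\hat h_2$ within $O_P(n^{-1/2})$ of that other point.

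Let $\xi^\perp$ be the component of $\xi$ orthogonal to the range of $J$. By (D3), the minima of $\Delta$ near $h$ and near $-h$ are, up to $o_P(1)$,

$$
|\xi^\perp|^2\qquad\text{and}\qquad|\xi^\perp+\sqrt\lambda\,\beta|^2 .
$$

The second minus the first converges in law to $s+\sqrt sZ$, where $s=\lambda|\beta|^2$. Since $\tanh$ is odd, whichever minimum is the smaller we have

$$
\hat h/\varepsilon_n\Rightarrow x\tanh(s+\sqrt sZ).
$$

By (D5) the squares are uniformly integrable. So $r_n(h)/\varepsilon_n^2\to|x|_W^2\mu(s)$, which proves (D6).

*Integration.* The ratio $|r_n-T_n|/e_n$ is bounded almost everywhere on $|h|\le r_0$. By (D6), it tends to zero at $h=z/\sqrt{\tilde n}$ and at $h=\sigma_nu$, for almost all $z$ and $u$.

Apply dominated convergence to the two terms of $e_n$, in the variable $z$ for the first and, using (B2), in the variable $u$ for the second. Since also $\|q_n1_{\{|z|\le r_0\sqrt{\tilde n}\}}-\varphi_\tau\|_*\to0$, we obtain

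$$
\int_{|z|\le r_0\sqrt{\tilde n}}q_n(z)\,r_n(z/\sqrt{\tilde n})\,dz=\int\varphi_\tau(z)\,T_n(z/\sqrt{\tilde n})\,dz+o\Big(\frac1n+\kappa_n\Big).
$$

After division by $1/n+\kappa_n$, both integrals are at most $C(1+\|q_n\|_*)$, which is uniformly integrable by Condition 1. We may therefore take expectations. The estimator is bounded, so the event $|h|>r_0$ contributes $o(1/n)$ by Condition 2. This proves (9).

### 4. The lower bound for arbitrary estimators

We apply Lemma 2. Near a generic direction $y$, the Fisher matrix of one outcome is $4(\nabla f)^T\nabla f+O(|h|^2)$, where the remainder comes from the null outcome. Hence $\bar I_n(y)\to I_\tau(y)$, and (i) holds with $g_\tau(y)=\mathrm{Tr}(WI_\tau(y)^{-1})$.

For (ii), we pair each point with the nearly opposite point that is hardest to distinguish from it. For generic $u$ put

$$
w(u)=-J_u^+b(u),\qquad h_\pm=\pm\sigma_nu+\tfrac12\sigma_n^2w(u).
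$$

Both $J_u$ and $b(u)$ are odd in $u$, so $w$ is even. By (D3),

$$
f(h_+)-f(h_-)=\sigma_n^2\beta_\tau(u)+o(\sigma_n^2).
$$

The two null probabilities thus differ by $O(\sigma_n^3)$. All single-copy likelihood ratios are $1+O(\sigma_n)$, and the outcome distributions $p_\pm$ satisfy

$$
n\sum_j\Big(\sqrt{p_+(j)}-\sqrt{p_-(j)}\Big)^2\to s:=\gamma|\beta_\tau(u)|^2 .
$$

Let $\mathcal L$ be the log-likelihood ratio of $h_+$ against $h_-$. Expanding the logarithm shows that under $h_+$ its mean tends to $2s$ and its variance to $4s$. Its summands are uniformly small, so $\mathcal L\Rightarrow\mathcal N(2s,4s)$.

Minimising over the estimate for each record gives

$$
\frac{r_n(h_+)+r_n(h_-)}{2\sigma_n^2}\ge|u|_W^2\ \mathbb E_{h_+}\frac2{1+e^{\mathcal L}}\longrightarrow|u|_W^2\,\mu(s).\tag{D7}
$$

Take a compact symmetric set of generic points. On this set, the map $u\mapsto u+\frac12\sigma_nw(u)$ is injective for large $n$, and its Jacobian tends uniformly to one. Make this change of variables in (B1). The weight then converges uniformly to the even function $\varphi_\tau(\alpha u)$.

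Symmetrise the integral, apply (D7) and Fatou's lemma, and let the compact set exhaust the generic points. This gives (ii) with $k_\tau$ as in (D2). Lemma 2 now yields the lower bound (9), both for $\Lambda<\infty$ and for $\Lambda=\infty$. ∎

## Appendix E: Proof of Proposition 1 on the existence of resolving designs

We first work at a single point $\tau$.

(a) Choose a rank-one informationally complete POVM on $\psi_\tau^\perp$, rotated so that no row of $A$ vanishes. Put $\phi=Dx\neq0$ and $\zeta=Dv+tB(x)$.

If the left side of (7) is zero, informational completeness gives $|\phi\rangle\langle\zeta|+|\zeta\rangle\langle\phi|=0$. Thus $\zeta=i\lambda\phi$ for some real $\lambda$. Since the model is curved, $t=0$ and $v=i\lambda x$. As $v$ and $x$ are real, $v=0$.

(b) We use the following dimension count twice. Suppose that a semialgebraic family of subsets of a compact matrix group is indexed by a set of dimension $k$, and that each member has codimension greater than $k$. Then the union of the family has measure zero.

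Let $E$ be the orthogonal complement of $D\mathbb C^m$ in $\psi_\tau^\perp$. Its dimension is $l=d-1-m\ge m$. The projection $B_E(x)$ of $B(x)$ onto $E$ is nonzero for $x\ne0$.

For a fixed unit vector $x$, the unitaries $U_E:E\to\mathbb C^l$ with $\mathrm{Re}\,U_EB_E(x)=0$ have codimension $l>m-1$. We can therefore choose $U_E$ such that $\mathrm{Re}\,U_EB_E(x)\neq0$ for all $x\ne0$. Since $D^*D$ is real, $U_E$ extends to a unitary

$$
U_0:\psi_\tau^\perp\to\mathbb C^m\oplus\mathbb C^l=\mathbb C^N
$$

with $U_0D$ real.

The real vectors $\phi=U_0Dx$ and $\zeta=\mathrm{Re}\,U_0(Dv+tB(x))$ are nonzero whenever $x\ne0$ and $(v,t)\ne0$. Take $U=OU_0$ with $O$ real orthogonal. Then $A$ is real, and (7) fails exactly when $O\phi$ and $O\zeta$ have disjoint supports for some such pair.

This requires $\phi\perp\zeta$. For fixed $x$, the vector $\zeta$ ranges over a space of dimension $m+1$ that contains $\phi$. The normalised orthogonal pairs therefore form a set of dimension at most $2m-2$.

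The orthogonal group acts transitively on the orthonormal pairs in $\mathbb R^N$, which form a manifold of dimension $2N-3$. The pairs with disjoint supports form a subset of dimension $N-2$. So each pair $(\phi,\zeta)$ excludes a set of matrices $O$ of codimension $N-1\ge2m-1$. Almost every $O$ therefore satisfies (7). Almost every $O$ also makes all rows of $A$ nonzero.

*From one point to a design.* In both (a) and (b), the isometry $U$ extends continuously to nearby $\tau$. To do this, keep its matrix fixed in an orthonormal frame obtained by Gram-Schmidt orthogonalisation, starting from the columns of $D$. In case (b) these columns have a real Gram matrix, so $A$ remains real.

Being resolving is an open condition, because (7) need only be checked on a product of unit spheres. A finite cover of $\Theta$ by small balls now gives a design.

(c) Passing to $\psi_\theta^{\otimes L}$ multiplies $D^*D$ by $L$, so the state and its first derivatives remain linearly independent. None of them has a component in $\psi_\theta^\perp\otimes\psi_\theta^\perp\otimes\psi_\theta^{\otimes(L-2)}$. The second derivative along $x$ has the nonzero component $2Dx\otimes Dx\otimes\psi_\theta^{\otimes(L-2)}$ in this subspace. ∎

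## Appendix F: Proof of Theorem 3 on the attainability of the null Holevo bound

Fix a resolving design, which exists by Proposition 1(a). For generic $x$, the matrix $S_xA$ is admissible in (4) and $S_xAx$ is real. By (5), $I_\tau(x)$ is feasible in (6). Thus $\mathcal H^0\le C$ at generic points, and everywhere by lower semicontinuity.

*A finite list of measurements.* Fix $\eta\in(0,1)$, a point $\tau$ and a unit vector $x$. Choose $A$ in (4) attaining the minimum in (6). By (5), the nonzero vector $Ax$ is real.

Add zero rows so that $N\ge d-1$, and multiply $A$ by a real orthogonal matrix so that all entries of $Ax$ are positive. Then $A=UD$ for an isometry $U$. The corresponding null measurement has $S_x=\mathbf 1$, and hence $\mathrm{Tr}(WI_\tau(x)^{-1})=\mathcal H^0_\tau(x)$.

Extend $U$ continuously in $\tau$. By lower semicontinuity of $\mathcal H^0$, there is a compact neighbourhood of $(\tau,x)$ on which all directions are generic and

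$$
\mathrm{Tr}(WI_{\tau'}(x')^{-1})\le\mathcal H^0_{\tau'}(x')+\eta.\tag{F1}
$$

The interiors of finitely many such neighbourhoods cover $\Theta\times S^{m-1}$. Choose $\delta>0$ so that every ball of radius $\delta$ in this space lies in one of them.

*The strategy.* Measure $\lceil\eta n\rceil$ copies with the resolving design, and compute $\hat h_1$ as in Section IV. Select a neighbourhood containing the $\delta$-ball around $(\tilde\theta_n,\hat h_1/|\hat h_1|)$, using any fixed direction if $\hat h_1=0$.

Apply the corresponding null measurement at $\tilde\theta_n$ to the remaining copies. From now on, $Y$ and $f$ refer to this measurement. Let $\hat h$ minimise $|Y-f(g)|$ over $|g-\hat h_1|\le M/\sqrt n$, where $M$ is a large constant, and output $\tilde\theta_n+\hat h$.

*The risk at a typical point.* Let $h=z/\sqrt{\tilde n}$ with $z\neq0$ fixed, and put $X=\sqrt n\,|\hat h_1-h|$. By (2), $n|h|^4\ge n^{2/m}$ for large $n$. So (D5) gives $\limsup\mathbb EX^4\le C_\eta$.

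On $\{X>M/2\}$ we have $\sqrt n|\hat h-h|\le3X$. This event contributes at most $C_\eta/M^2$ to $\limsup nr_n(h)$.

On $\{X\le M/2\}$, the point $h$ is feasible. For large $n$, the pair $(\tau,z/|z|)$ also lies in the selected neighbourhood. The first expansion in (D3) applies, since it needs only genericity. Conditionally on the earlier data, $\xi=\sqrt n(Y-f(h))$ has uniformly sub-Gaussian tails and is asymptotically normal with covariance $\mathbf 1/(4(1-\eta))$.

The expansion gives $\sqrt n|\hat h-h|\le C_\eta|\xi|$. If $|\xi|\le c_\eta M$, the constraint is inactive and $\sqrt n(\hat h-h)=J^+\xi+o(1)$. The remaining values of $\xi$ contribute at most $C_\eta/M^2$. Using (F1), we conclude that

$$
\limsup_n\ n\,r_n(z/\sqrt{\tilde n})\le\frac{\mathcal H^0_\tau(z)+\eta}{1-\eta}+\frac{C_\eta}{M^2}.\tag{F2}
$$

*Integration.* For $|h|\le r_0$, the bound (D5) and $|\hat h-\hat h_1|\le M/\sqrt n$ give

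$$
r_n(h)\le\min\{r_n(h),C/n\}+C|h|^2e^{-cn|h|^4},
$$

with constants depending on $\eta$ and $M$. By (B2), the last term contributes $O(\kappa_n)=o(1/n)$ to $R_n$. The event $|h|>r_0$ contributes $o(1/n)$ by Condition 2. Applying the reverse Fatou lemma to the first term, together with (F2), gives

$$
\limsup_n\ nR_n\le\frac{\mathrm{Av}[\mathcal H^0]+\eta}{1-\eta}+\frac{C_\eta}{M^2}.
$$

Let $M\to\infty$ and then $\eta\to0$ along a sufficiently slow diagonal sequence. The resulting strategy has $\limsup nR_n\le\mathrm{Av}[\mathcal H^0]$, and Theorem 1 gives the matching lower bound. ∎
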